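# RECOVERING REWARDS AND TRANSFER GEOMETRY FROM POLICIES ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inverse reinforcement learning (IRL) can identify a reward up to a constant from two environments, provided their dynamics are known or can be sampled. We show that one more environment can replace all knowledge of the dynamics. We observe only the optimal policies of several tasks in several environments, with unknown rewards, transition laws and discount factors. Under an explicit controllability condition, enough generic tasks determine every reward up to a constant, and every Potential Shaping Space, whenever the classical rank condition **survives the deletion of any one environment**. For fully supported dynamics this condition is also necessary. Thus three environments with pairwise positive second principal angles suffice, while two do not. With $S$ states and three environments, $3(S-1)$ tasks are enough, and this number is exact for two actions and $S\ge3$. For generic triples with enough states, a dense family of tasks also identifies the regularizer. The main tool is a linear independence theorem for the value functions of distinct environments. We also give a spectral estimator with finite-sample confidence intervals for the principal angles.

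## 1 INTRODUCTION

A reward describes a task in a form that can survive a change of environment, and IRL seeks to infer it from behavior (Ng & Russell, 2000). Behavior also depends on what the expert expects its actions to cause. Separating preferences from these expectations is central to both IRL and dynamic discrete choice (Magnac & Thesmar, 2002; Rawat & Rust, 2026).

With known dynamics, the remaining ambiguity is well understood. One regularized expert determines the reward up to potential shaping (Ng et al., 1999; Cao et al., 2021). Several determine it up to a constant under a rank condition (Cao et al., 2021; Rolland et al., 2022), and principal angles control the stability of this recovery (Schlaginhaufen & Kamgarpour, 2024). Recent work studies active IRL for transfer (Villin et al., 2026) and pools many tasks, using a reward normalization and observed transitions (Tran et al., 2026).

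Other work supplies the rewards and infers the dynamics from actions or values (Reddy et al., 2018; Batra, 2026; Letcher et al., 2026). Herman et al. (2016) fit rewards and dynamics jointly to trajectories. The closest identification result we know is by An et al. (2018). They recover beliefs and preferences from variation over a finite horizon, or from a state variable about which beliefs are correct.

Anonymous (2027) proposed estimating the principal angles from IRL gradients, without reconstructing a transition model. Computing these gradients still requires rollouts in each environment. Rollouts are unavailable for cross-sectional choice data. They also describe the wrong dynamics when experts plan with mistaken beliefs. This leads to a stronger question: *Do the experts' policies by themselves determine the transfer geometry and the rewards?*

Our starting point is the set of structural zero angles that Anonymous (2027) discards. They correspond to directions shared by two gradient spaces, and each such direction gives a linear identity between log-policies that holds for every reward. With three environments, the analogous identities contain each entire gradient space. The difficulty is to prove that policies satisfy no other linear identities. Our contributions are as follows:

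- We prove that relative value functions of distinct controllable environments are linearly independent as functions of the reward (Theorem 1). The dynamics need not be generic.
- We characterize what policies determine. With known dynamics, the reward ambiguity is the intersection of the shaping spaces. With unknown dynamics, it is the sum of their leave-one-out intersections (Theorems 2 and 4).
- We identify an unknown regularizer as well (Theorem 3), and give an estimator with observable error bounds (Theorem 5).

## 2 PROBLEM FORMULATION AND TRANSFER GEOMETRY

**Environments.** The state and action sets $\mathcal S,\mathcal A$ have sizes $S,A\ge2$. Put
$$D=SA,\qquad n=S-1,\qquad m=D-S,\qquad \mathcal H=\mathbf 1^\perp\subset\mathbb R^D.$$
An environment is a transition law $P$ with a discount $\gamma\in(0,1)$. Let $B=E-\gamma P\in\mathbb R^{D\times S}$, where $(Ev)(s,a)=v(s)$. Then $B\mathbf 1=(1-\gamma)\mathbf 1$.

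For $x\in\mathbb R^D$, let $B[x]$ be the $S\times S$ matrix with rows $\sum_a x(s,a)B(s,a;\cdot)$. For a policy $\pi$, the matrix $B[\pi]=I-\gamma P_\pi$ has positive determinant.

**Potential Shaping Space.** The space $\mathcal U=\operatorname{im}B$ has dimension $S$ and contains $\mathbf 1$. Its complement $\mathcal U^\perp\subseteq\mathcal H$ has dimension $m$. It is the gradient space of Anonymous (2027) for tabular rewards.

**Regularized Experts.** An expert maximizes $\mathbb E\sum_t\gamma^t[r(s_t,a_t)-h(\pi(\cdot|s_t))]$ from every state. Its optimal value is $V(r)\in\mathbb R^S$.

Throughout, $h$ is *regular*. This means that it is continuous on the simplex, is $C^3$ with positive definite Hessian on the relative interior, and has gradient norm diverging at the boundary. We call $h$ *analytic* if it is also real-analytic on the interior. Negative Shannon entropy is an example.

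For interior $p$, define $\ell(p)\in\mathbb R^A$ by requiring $q\mapsto\langle q,\ell(p)\rangle$ to be tangent to $h$ at $p$. For Shannon entropy, $\ell(p)=\log p$. Apply $\ell$ to policies state by state, and put $h^*(x)=\max_p\{\langle p,x\rangle-h(p)\}$. The Bellman equation is $h^*((r-BV)(s,\cdot))=0$ for all $s$. It gives the standard inversion (Hotz & Miller, 1993; Cao et al., 2021):
$$\pi\text{ is optimal for }r\iff r-\ell(\pi)\in\mathcal U,\qquad\text{and then}\quad \ell(\pi)=r-BV(r).\tag{1}$$

**Observations.** There are $K\ge2$ environments and $N$ tasks $r_1,\dots,r_N$. We observe the optimal policy $\pi_{kj}$ of each task $j$ in each environment $k$, and write $L_{kj}=\ell(\pi_{kj})$. The regularizer is known except in Section 3.4. The law $P_k$ may be a belief shared by the experts in environment $k$.

An **explanation** is any choice of environments and rewards that produces these policies. Unless stated otherwise, our assumptions concern only the true model, and competing explanations are unrestricted.

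**Transfer Geometry.** With known dynamics, rewards are determined up to constants exactly under the rank condition
$$\textstyle\bigcap_k\mathcal U_k=\mathbb R\mathbf 1.\tag{2}$$
For two environments, (2) says that the second principal angle $\theta_2(\mathcal U_1,\mathcal U_2)$ is positive. Define
$$\textstyle\mathcal I_k=\bigcap_{l\ne k}\mathcal U_l,\qquad \mathcal Z=\mathcal I_1+\dots+\mathcal I_K.$$
The **leave-one-out condition** is $\mathcal Z=\mathbb R\mathbf 1$. For $K=3$, it says that all three pairwise second principal angles are positive.

## 3 OBSERVABLE POLICY GEOMETRY

We first express the gradient spaces through relations among policies, and then derive identification. Proofs are in Appendix A.

### 3.1 Observable Relations among Gradient Spaces

Let $\mathcal X=\{w\in\mathcal H^K:\sum_kw_k=0\}$. Define the **Relation Space** and its observable counterpart by
$$\mathcal W=\{w\in\mathcal X:w_k\in\mathcal U_k^\perp\ \forall k\},\qquad \mathcal W^{\rm obs}=\Big\{w\in\mathcal X:\sum_k\langle w_k,L_{kj}\rangle=0\ \forall j\Big\}.$$
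We say that **Task Coverage** holds if, for $c_1,\dots,c_K\in\mathbb R^S$ orthogonal to $\mathbf 1$,
$$\sum_k\langle c_k,V_k(r_j)\rangle=0\ \ \forall j\quad\Longrightarrow\quad c_1=\dots=c_K=0.$$

**Proposition 1 (Gradient Spaces from Policy Relations).**

1. *$\mathcal W\subseteq\mathcal W^{\rm obs}$, with equality under Task Coverage.*
2. *$\dim\mathcal W\ge Km-(D-1)$, with equality exactly when (2) holds.*
3. *$\{w_k:w\in\mathcal W\}=(\mathcal U_k+\mathcal I_k)^\perp$.*

**Remark 1 (Structural Zero Angles).** For $K=2$, the space $\mathcal W$ is a copy of $\mathcal U_1^\perp\cap\mathcal U_2^\perp$. Under (2), its dimension is $S(A-2)+1$. This counts the structural zero angles of Anonymous (2027) and the zero angle due to constants. Under the leave-one-out condition, the $k$-th component of $\mathcal W$ fills all of $\mathcal U_k^\perp$.

### 3.2 Task Coverage

Coverage concerns $Kn$ functions of $D$ variables. Since $Kn$ can exceed $D$, it cannot in general be proved by linearizing the Bellman equation.

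Fix a deterministic policy $\pi_0$ and put $\beta=B\,B[\pi_0]^{-1}$. The **influence graph** has an edge $s\to t$, for $t\ne s$, if $\beta(s,a;t)\ne0$ for some $a$. Equivalently, a single deviation from $\pi_0$ at $s$ changes the expected discounted number of visits to $t$. An environment is **controllable** if, for some $\pi_0$, all states but at most one can reach every state in this graph.

**Assumption 1 (Distinct Controllable Environments).** *Each environment is controllable, and the spaces $\mathcal U_k$ are pairwise distinct.*

Every communicating environment with a "stay" action is controllable. The exceptional state allows for an absorbing goal. For $K\ge3$ and any discounts, almost every tuple of transition laws satisfies both Assumption 1 and the leave-one-out condition (Appendix A.3).

**Theorem 1 (Independence of Value Functions).** *Under Assumption 1, let $c_1,\dots,c_K\perp\mathbf 1$. If $\sum_k\langle c_k,V_k(r)\rangle$ is an affine function of $r\in\mathbb R^D$, then every $c_k$ is zero.*

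The proof passes to the unregularized limit and differentiates once in every reward coordinate. For $c_k\ne0$, the $k$-th term becomes a distribution whose support is exactly $\mathcal U_k$. Terms from different environments therefore cannot cancel.

**Corollary 1 (Generic Task Coverage).** *Under Assumption 1, if $N\ge K(S-1)$, Task Coverage holds on a nonempty open set of task tuples. If $h$ is analytic, it holds for almost every tuple.*

### 3.3 Identification without Dynamics

**Theorem 2 (Identification from Policies Alone).** *Assume (2) and Task Coverage. Every explanation, with rewards $r_j'$ and shaping spaces $\mathcal U_k'$, satisfies*
$$r_j'-r_j\in\mathcal Z,\qquad \mathcal U_k'\subseteq\mathcal U_k+\mathcal I_k.$$
*In particular, let $h$ be analytic, and let Assumption 1 and the leave-one-out condition hold. For almost every tuple of $N\ge K(S-1)$ tasks, the policies determine every reward up to a constant, every shaping space, and all principal angles.*

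By (1), $\mathcal U_k$ determines the optimal policy of every reward in environment $k$. A new task demonstrated in $K-1$ environments can therefore be transferred exactly to the remaining one, without observing any transition. The leave-one-out condition is analogous to the row-deletion condition in factor analysis (Anderson & Rubin, 1956).

Local dynamics require fewer tasks. Let $T\subseteq T^+\subseteq\mathcal S$, and let $B_k^T$ be the submatrix of $B_k$ with rows $T\times\mathcal A$ and columns $T^+$.

**Corollary 2 (Local Identification).** *Let $h$ be analytic and let Assumption 1 hold. Suppose it is known that all successors of $T$ lie in $T^+$. Suppose the $B_k^T$ are injective and their images satisfy the leave-one-out condition. Then, for almost every tuple of $N\ge K(|T^+|-1)$ tasks, the policies on $T$ determine each reward on $T\times\mathcal A$ up to a constant.*

For example, take a known strongly connected graph in which each state has at most $b$ successors, itself among them, and let $A\ge2b-1$. For three generic environments supported on this graph, $6(b-1)$ generic tasks suffice, however large $S$ is.

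### 3.4 Unknown Regularizer

In dynamic discrete choice, $h$ encodes the distribution of taste shocks and is usually specified in advance. It too can be recovered.

**Theorem 3 (Identification with an Unknown Regularizer).** *Let $K=3$ and $S>A(A-1)$, and fix any true discounts. For almost every $(P_1,P_2,P_3)$, the following holds for every regular $h$. If the tasks $(r_j)$ are dense in $\mathbb R^D$, then every explanation using any regular $h'$ satisfies*
$$\mathcal U_k'=\mathcal U_k,\qquad h'(p)=\alpha h(p)+\langle b,p\rangle,\qquad r_j'(s,a)=\alpha r_j(s,a)+b(a)+t_j$$
*for some $\alpha>0$, $b\in\mathbb R^A$ and constants $t_j$.*

These transformations preserve optimal policies in every environment. They are therefore unavoidable and have no effect on transfer.

## 4 RECOVERY FAILURE BEYOND THE IDENTIFIED REGIME

We now show that the requirements on environments and tasks reflect real obstructions. Proofs are in Appendix B.

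**Theorem 4 (Necessary Environments and Tasks).** *Suppose all transition probabilities are positive.*

1. *Let $z\in\mathcal I_k$, $c\perp\mathbf 1$, and let $|t|$ be small. The replacements*
$$P_k\mapsto P_k-\tfrac{t}{\gamma_k}zc^\top,\qquad r\mapsto r+t\langle c,V_k(r)\rangle z$$
*preserve the policy of every task in every environment. For $K=2$, a positive $\theta_2$ is never determined by policies.*

*Suppose also that $h$ is analytic and Assumption 1 holds. For almost every task tuple, the rewards are not determined up to constants in either of these cases:*

2. *$N\le S-1$, for any $K$.*
3. *$K=3$, $A=2$, $S\ge3$ and $N<3(S-1)$.*

Thus, under full support, (2) and Task Coverage, the numbers $\langle g,r_j\rangle$ are all determined **if and only if** $g\perp\mathcal Z$. For two environments, losing the dynamics enlarges the ambiguity from $\mathcal U_1\cap\mathcal U_2$ to $\mathcal U_1+\mathcal U_2$.

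**Remark 2 (Controllability Cannot Be Dropped).** Suppose the dynamics have full support and two fixed states have action-independent transitions in every environment. For generic tasks, no nonzero linear functional of the rewards is then determined. This can happen even under the leave-one-out condition.

## 5 DIMENSION-CALIBRATED RECOVERY FROM DEMONSTRATIONS

Suppose we have estimates with $\sum_k\|\hat L_{kj}-L_{kj}\|^2\le\eta^2$ for every $j$, and $N\ge Kn$. Norms are Euclidean or spectral. Let $Q$ be the orthogonal projector of $\mathbb R^{KD}$ onto $\mathcal X$. Let $G$ have columns $N^{-1/2}Q(L_{1j},\dots,L_{Kj})$, and define $\hat G$ likewise. Following the dimension calibration of Anonymous (2027), we truncate at ranks fixed by the theory.

**Algorithm 1 (Policy-Based Truncated SVD).**

1. Let $\hat U$ contain the leading $Kn$ left singular vectors of $\hat G$, chosen in $\mathcal X$. Set $\hat\Pi=Q-\hat U\hat U^\top$ and $\hat\sigma=\sigma_{Kn}(\hat G)$.
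2. Let $\hat Z_k$ be the $k$-th block row of $\hat\Pi$. Let $\hat\Gamma_k$ project onto its leading $m$ left singular vectors, chosen in $\mathcal H$. Set $\hat\tau_k=\sigma_m(\hat Z_k)$.
3. Return $\hat\rho_i^{kl}=\sigma_i((I-\hat\Gamma_k)(I-\hat\Gamma_l))$ for $i\le S$, and
$$\hat r_j\in\arg\min_{x\in\mathcal H}\sum_k\|\hat\Gamma_k(x-\hat L_{kj})\|^2.$$

Let $\Gamma_k$ project onto $\mathcal U_k^\perp$, and let $\rho_i^{kl}=\cos\theta_i(\mathcal U_k,\mathcal U_l)$. Define
$$\sigma=\sigma_{Kn}(G),\qquad \kappa=\min_k\lambda_{\min}\Big(\sum_{l\ne k}\Gamma_l\Big|_{\mathcal H}\Big).$$
For $K=3$, we have $\kappa=\min_{k\ne l}(1-\rho_2^{kl})$.

**Theorem 5 (Recovery under Perturbed Policies).** *Put $\hat\xi_k=\eta/(\hat\sigma\hat\tau_k)$, read as $\infty$ if the denominator vanishes. For arbitrary environments and tasks,*
$$\|\hat\Gamma_k-\Gamma_k\|\le\hat\xi_k,\qquad|\hat\rho_i^{kl}-\rho_i^{kl}|\le\hat\xi_k+\hat\xi_l.\tag{3}$$
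*Under Task Coverage and the leave-one-out condition, $\sigma,\kappa>0$. If also $\xi:=2\sqrt{1+1/\kappa}\;\eta/\sigma\le\kappa/(2K)$, then $\hat\xi_k\le\xi$ and*
$$\min_t\|\hat r_j-r_j-t\mathbf 1\|\le\sqrt{2/\kappa}\,\Big(\eta+\xi\Big(\sum_k\|r_j-L_{kj}\|^2\Big)^{1/2}\Big).\tag{4}$$

For Shannon entropy, suppose all action probabilities are at least $p_0$, and draw $M$ independent actions for each $(k,j,s)$. Put $\Lambda=\log(2KND/\delta)$. If $M\ge12\Lambda/p_0$, then with probability at least $1-\delta$ the empirical log-frequencies satisfy our hypothesis with
$$\eta=\sqrt{12KD\Lambda/(Mp_0)}.\tag{5}$$
Given $p_0$, the intervals (3) are computable from the data. Anonymous (2027) asks for a calibrated test of $\sin^2(\theta_2/2)\le\Delta_0$. In our observation model, rejecting when $1-\hat\rho_2^{kl}-\hat\xi_k-\hat\xi_l>2\Delta_0$ has level $\delta$.

## 6 A WORKED EXAMPLE

Take a ring of states. Action $0$ stays in place. In environment $k$, action $1$ advances with unknown probability $p_k(s)>0$ and otherwise stays. Put $\lambda_k(s)=\gamma_kp_k(s)/(1-\gamma_k)$, and define
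$$y_s(u)=u(s,1)-u(s,0),\qquad x_s(u)=u(s+1,0)-u(s,0).$$
Then $\mathcal U_k=\{u:y_s(u)+\lambda_k(s)x_s(u)=0\ \forall s\}$, and the influence graph is the ring.

Suppose $\lambda_1(s),\lambda_2(s),\lambda_3(s)$ are distinct at each state, and write $L_k=\ell(\pi_k(r))$. By (1) and Theorem 1, the identity
$$\textstyle\sum_{k=1}^3\big[a_k\,y_s(L_k)+b_k\,x_s(L_k)\big]=0$$
holds for all $r$ exactly when $b_k=\lambda_k(s)a_k$ and $\sum a_k=\sum b_k=0$. This relation is unique up to scale, and every $a_k$ is nonzero.

For analytic $h$, five generic tasks therefore reveal it as the null vector of a $5\times6$ matrix, and $\lambda_k(s)=b_k/a_k$. Equation (1) then gives all rewards up to constants, for a ring of any length. The quantities $\gamma_k$ and $p_k(s)$ are not separately determined, and are not needed.

## REPRODUCIBILITY STATEMENT

The results are theoretical and are proved in the appendix. No numerical experiments were run.

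# APPENDIX

## A PROOFS OF THE RESULTS IN SECTION 3

### A.1 Proof of Proposition 1

For $w\in\mathcal X$, equation (1) gives
$$\sum_k\langle w_k,L_{kj}\rangle=-\sum_k\langle B_k^\top w_k,V_k(r_j)\rangle.$$
Moreover $B_k^\top w_k\perp\mathbf 1$, because $w_k\perp\mathbf 1$. This proves part 1.

The space $\mathcal W$ is the kernel of the summation map on $\prod_k\mathcal U_k^\perp$. The image of this map is $(\bigcap_k\mathcal U_k)^\perp\subseteq\mathcal H$, which proves part 2. The possible $k$-th components form $\mathcal U_k^\perp\cap\sum_{l\ne k}\mathcal U_l^\perp=(\mathcal U_k+\mathcal I_k)^\perp$, which proves part 3. ∎

### A.2 Proof of Theorem 1

First consider one environment. Let $V^*$ be its unregularized optimal value, and put $\chi(x)=\det B[x]$. For $c\in\mathbb R^S$, define a distribution on test functions $\varphi\in C_c^\infty(\mathbb R^D)$ by
$$\Theta_c(\varphi)=\int\langle c,V^*(r)\rangle\,\mathcal D\varphi(r)\,dr,\qquad \mathcal D=\prod_{s,a}\frac{\partial}{\partial r(s,a)}.$$
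We compute it by summing over vertex cones, in the spirit of Lawrence (1991).

**Lemma 1 (Full Mixed Derivative).**
$$\Theta_c(\varphi)=\int_{\mathbb R^S}\langle c,v\rangle\,(\chi(\nabla)\varphi)(Bv)\,dv.\tag{6}$$
*Moreover, $\Theta_c$ is supported in $\mathcal U$ and invariant under translations by $\mathcal U$.*

*Proof.* A deterministic policy $\pi$ is optimal exactly on the cone
$$\{Bv-y:\ v\in\mathbb R^S,\ y\ge0,\ y(s,\pi(s))=0\ \forall s\},$$
and $V^*=v$ there. These cones cover $\mathbb R^D$. On an overlap, $y$ has an additional zero coordinate, so overlaps are null.

The change of variables $(v,y)\mapsto r$ has absolute Jacobian $\det B[\pi]$. Integrating each free coordinate of $y$ over $[0,\infty)$ removes the corresponding derivative. The cone therefore contributes
$$\det B[\pi]\int\langle c,v\rangle\Big(\prod_s\partial_{s,\pi(s)}\varphi\Big)(Bv)\,dv.$$
By multilinearity, $\chi(x)=\sum_\pi\det B[\pi]\prod_sx(s,\pi(s))$. Summing proves (6) and the support claim. Invariance follows from $V^*(r+Bv)=V^*(r)+v$ and $\int\mathcal D\varphi=0$. ∎

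**Lemma 2 (A Gradient Direction That Detects $c$).** *Suppose the environment is controllable and $0\ne c\perp\mathbf 1$. There is $w\in\mathcal U^\perp$ such that $B[w]$ has rank $S-1$ and its kernel is not orthogonal to $c$.*

*Proof.* Put $\tilde c=B[\pi_0]^{-\top}c$. It is nonzero and its entries sum to zero, so at least two are nonzero. Hence some state $i$ with $\tilde c_i\ne0$ reaches every state in the influence graph.

Write $\beta[x]=B[x]B[\pi_0]^{-1}$ and $C(x)=\operatorname{adj}\beta[x]$. Consider the polynomials
$$\tilde c^\top C(x)e_i\qquad\text{and}\qquad C_{it}(x),\quad t\in\mathcal S.\tag{7}$$
The variable $x(i,\pi_0(i))$ enters $\beta[x]$ only in entry $(i,i)$. Every cofactor in (7) deletes row $i$ or column $i$, so none involves this variable.

None of these polynomials is identically zero. At $x=\pi_0$ we have $C=I$, which handles $\tilde c^\top Ce_i$ and $C_{ii}$. For $t\ne i$, take a shortest path $i=s_0\to\dots\to s_q=t$, with edges witnessed by actions $a_0,\dots,a_{q-1}$. Add $\epsilon$ to the coordinates $(s_j,a_j)$ of $\pi_0$. Then $\beta[x]=I+\epsilon R$, where only rows $s_0,\dots,s_{q-1}$ of $R$ are nonzero. Since the path is shortest,
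$$(R^j)_{it}=0\quad(j<q),\qquad (R^q)_{it}=\prod_{j<q}\beta(s_j,a_j;s_{j+1})\ne0.$$
The Neumann series gives $C_{it}(x)\ne0$ for small $\epsilon\ne0$.

Choose the other coordinates of $x$ so that all polynomials in (7) are nonzero. The determinant of $\beta[x]$ is affine in $x(i,\pi_0(i))$ with slope $C_{ii}\ne0$. Choose this last coordinate to make the determinant vanish.

Now $\beta[x]$ has rank $S-1$, and $C=\tilde zd^\top$ with $\beta[x]\tilde z=0$ and $d^\top\beta[x]=0$. By our choice of $x$, every $d_t$ is nonzero and $\langle\tilde c,\tilde z\rangle\ne0$.

Set $w(s,a)=d_sx(s,a)$. Then $B[w]=\operatorname{diag}(d)\beta[x]B[\pi_0]$ has rank $S-1$, and $w^\top B=\mathbf 1^\top B[w]=0$. Its kernel contains $z=B[\pi_0]^{-1}\tilde z$, and $\langle c,z\rangle=\langle\tilde c,\tilde z\rangle\ne0$. ∎

**Lemma 3 (Nonvanishing).** *Under the hypotheses of Lemma 2, the support of $\Theta_c$ is exactly $\mathcal U$.*

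*Proof.* By Lemma 1, it suffices to show that $\Theta_c\ne0$. Take $w$ from Lemma 2. Since $\mathbf 1^\top B[w]=0$, we have $\operatorname{adj}B[w]=z\mathbf 1^\top$, where $z$ spans the kernel. Cofactor expansion gives $\nabla\chi(w)=Bz$.

Write $\chi(w+x)=\sum_j\chi_j(x)$, with $\chi_j$ homogeneous of degree $j$. Choose $\psi\in C_c^\infty$ with $\int\psi(Bv)\,dv=1$, and put $\varphi_\epsilon(r)=e^{\langle w,r\rangle}\psi(\epsilon r)$ for $\epsilon>0$. The exponential equals one on $\mathcal U$, so (6) gives
$$\Theta_c(\varphi_\epsilon)=\sum_j\epsilon^{\,j-S-1}\int\langle c,v\rangle(\chi_j(\nabla)\psi)(Bv)\,dv.$$
The coefficient with $j=1$ is
$$\int\langle c,v\rangle\,\partial_z(\psi\circ B)(v)\,dv=-\langle c,z\rangle\ne0.$$
Hence $\Theta_c(\varphi_\epsilon)\ne0$ for some $\epsilon$. ∎

*Proof of Theorem 1.* We have $\|V_k-V_k^*\|_\infty\le\max|h|/(1-\gamma_k)$, and $V_k^*$ is positively homogeneous. Evaluate the assumed identity at $tr$, divide by $t$, and let $t\to\infty$. This shows that $\sum_k\langle c_k,V_k^*\rangle$ is linear. Since $\mathcal D$ annihilates linear functions, $\sum_k\Theta^{(k)}_{c_k}=0$.

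Suppose $c_k\ne0$. Lemmas 1 and 3 then give $\mathcal U_k\subseteq\bigcup_{l\ne k}\mathcal U_l$. The spaces are distinct and have equal dimension, so this covers $\mathcal U_k$ by finitely many proper subspaces, which is impossible. ∎

### A.3 Proof of Corollary 1 and Genericity

For any $q$ linearly independent functions, there are $q$ points at which the evaluation matrix is invertible. For continuous functions, such tuples form an open set. For analytic functions on $\mathbb R^D$, their complement is null.

Fix a state $s_*$ and apply this to the $Kn$ functions $V_k(r)(s)-V_k(r)(s_*)$, $s\ne s_*$. They are independent by Theorem 1. If $h$ is analytic, so is $h^*$, by the inverse function theorem. The Bellman equation has invertible derivative $-B_k[\pi]$ in $V$, so $V_k$ is analytic too. ∎

For genericity in the dynamics, fix the discounts and $\pi_0$. For $t\ne s$ and $a\ne\pi_0(s)$, the entry $\beta(s,a;t)$ is rational in $P$. When $\pi_0$ stays in place, it equals $-\gamma P(t|s,a)/(1-\gamma)$. It is therefore nonzero almost everywhere.

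Also, $B$ ranges over a set with nonempty interior among matrices with row sums $1-\gamma$. Its first $n$ columns are free coordinates on this affine space, and together with $\mathbf 1$ they span $\mathcal U$. Since $2n+1\le D$, two generic shaping spaces meet only in $\mathbb R\mathbf 1$.

### A.4 Proofs of Theorem 2 and Corollary 2

Let $\mathcal W'$ be the Relation Space of another explanation. Proposition 1 gives
$$\mathcal W'\subseteq\mathcal W^{\rm obs}=\mathcal W,\qquad \dim\mathcal W'\ge Km-(D-1)=\dim\mathcal W.$$
Thus $\mathcal W'=\mathcal W$. Taking $k$-th components gives $\mathcal U_k'\subseteq\mathcal U_k+\mathcal I_k$.

By (1), $x=r_j'-r_j$ lies in $\mathcal U_k'+\mathcal U_k$ for every $k$. Write $x=u_k+z_k$ with $u_k\in\mathcal U_k$ and $z_k\in\mathcal I_k$. Then
$$x-\sum_lz_l=u_k-\sum_{l\ne k}z_l\in\mathcal U_k\qquad\text{for every }k.$$
By (2), this vector is constant, so $x\in\mathcal Z$. Under the leave-one-out condition, $\mathcal U_k'\subseteq\mathcal U_k$, and dimensions force equality. Corollary 1 supplies coverage. This proves Theorem 2.

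For Corollary 2, repeat the argument with $B_k^T$ in $\mathbb R^{T\times\mathcal A}$. Coverage is needed only for $c_k$ supported on $T^+$, so A.3 requires only $K(|T^+|-1)$ tasks. Competing images have dimension at most $|T^+|$, and the true images have exactly this dimension. Hence $\dim\mathcal W'\ge\dim\mathcal W$ still holds, and the conclusion follows as above. ∎

In the example after Corollary 2, the rational-function argument of A.3 shows that the influence graph generically contains every edge of the given graph between distinct states. Since $2(b-1)+1\le A$, the column argument shows that single-state blocks are generically injective, with images meeting pairwise in constants.

Take $T=\{s,t\}$ for an edge $s\to t$, and let $T^+$ be the union of the two successor sets. These sets overlap, so $|T^+|\le2b-1$. Each $B_k^T$ is injective. If $B_k^T\phi=B_l^T\phi'$ with $k\ne l$, then $\phi$ is constant on both successor sets, and hence on $T^+$. Corollary 2 thus applies to every edge. Connectivity makes the constants agree.

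### A.5 Proof of Theorem 3

By A.3, we may assume Assumption 1 and the leave-one-out condition.

**Step 1: a generic rank property.** Put $\mathcal Y=\mathbb R^A/\mathbb R\mathbf 1$. For a policy $\pi$, let $u_\pi(s)=\sum_a\pi(a|s)u(s,a)$. Define $J_\pi:\mathbb R^D\to\mathcal Y^S$ by taking the statewise class of
$$u-B_1B_1[\pi]^{-1}u_\pi.$$
This vector has zero $\pi$-mean at every state, so its class vanishes only when the vector does. Hence $\ker J_\pi=\mathcal U_1$, and $J_\pi$ is onto.

We claim that, for generic dynamics and a dense set of $\pi$, bilinear forms $H_s$ on $\mathcal Y$ satisfy
$$\sum_sH_s\big[(J_\pi u)_s,(J_\pi u')_s\big]=0\quad\forall u\in\mathcal U_2,\ u'\in\mathcal U_3\quad\Longrightarrow\quad H_s=0\ \ \forall s.\tag{8}$$
This is injectivity of a matrix with entries rational in $(P_1,P_2,P_3,\pi)$. One example therefore suffices, and it may use signed $P_2,P_3$ with unit row sums. In that case the first $n$ columns of $J_\pi B_2$ and $J_\pi B_3$ are arbitrary.

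Let $q=\lfloor n/(A-1)\rfloor$. By hypothesis $q\ge A$, so $S\le(q+1)(A-1)<q^2$. Place the states in distinct cells of a $q\times q$ array. For each array row and each basis vector $e$ of $\mathcal Y$, give $J_\pi B_2$ a column equal to $e$ on the states of that row and zero elsewhere. This uses at most $n$ columns. Do the same for $J_\pi B_3$ with array columns. The sums in (8) now include every entry of every $H_s$, proving the claim.

Impose this property with each environment in the first role. The excluded null set does not depend on $h$ or $h'$.

**Step 2: every competing relation is affine.** Let $\mathcal W'$ and $\ell'$ belong to a competing explanation. For $w\in\mathcal W'$, put
$$F_k(r)=\langle w_k,\ell'(\pi_k(r))\rangle,$$
where $\pi_k(r)$ is the true policy. Each $F_k$ is $C^2$ and invariant under $\mathcal U_k$. By (1) and density, $F_1+F_2+F_3=0$ everywhere. As in the argument of Darmois (1953), we differentiate away two terms:
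$$\nabla^2F_1[u,u']=0\qquad(u\in\mathcal U_2,\ u'\in\mathcal U_3).\tag{9}$$

Let $L(r)=r-B_1V_1(r)$. Since $h^*(L(r)_s)=0$, for every $\lambda\in\mathbb R^S$ we have $F_1=f_\lambda\circ L$, where
$$f_\lambda(x)=\sum_s\big[\langle w_{1,s},\ell'(\nabla h^*(x_s))\rangle-\lambda_sh^*(x_s)\big].$$
Fix $r$, with policy $\pi$. As $B_1[\pi]$ is invertible, we can choose $\lambda$ so that $B_1^\top\nabla f_\lambda(L(r))=0$. This removes the second derivative of $V_1$ from the chain rule.

The Hessian of $f_\lambda$ is block diagonal, and its blocks $H_s$ annihilate $\mathbf 1$. The derivative of $V_1$ is $u\mapsto B_1[\pi]^{-1}u_\pi$. Thus, for all $u,u'\in\mathbb R^D$,
$$\nabla^2F_1(r)[u,u']=\sum_sH_s[(J_\pi u)_s,(J_\pi u')_s].$$
By (8) and (9), this Hessian vanishes for a dense set of policies. The corresponding rewards $r=\ell(\pi)+B_1v$ are dense, so $F_1$ is affine. The same holds for $F_2$ and $F_3$.

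Write $F_k(r)=\langle\tilde w_k,r\rangle+\text{const}$. Invariance and $\sum_kF_k=0$ give $\tilde w\in\mathcal W$. Evaluating at $r=\ell(\pi)$ and varying one state's policy yields
$$\langle w_{k,s},\ell'(p)\rangle=\langle\tilde w_{k,s},\ell(p)\rangle+\text{const}\qquad\text{for all interior }p.\tag{10}$$

**Step 3: comparing the regularizers.** For any regular regularizer, the derivative of $\ell$ at $p$ is $v\mapsto\nabla^2h\,v-\langle p,\nabla^2h\,v\rangle\mathbf 1$. Its image is $p^\perp$.

If $\tilde w=0$, then (10) makes each $w_{k,s}$ parallel to every interior $p$, so $w=0$. Thus the linear map $w\mapsto\tilde w$ is injective. Since $\dim\mathcal W'\ge\dim\mathcal W$, it is onto.

By Proposition 1, $\tilde w_k$ ranges over $\mathcal U_k^\perp$. The vectors $\tilde w_{k,s}$ therefore span $\mathbb R^A$. Otherwise a nonzero reward supported on one state would belong to every $\mathcal U_k$, contradicting (2).

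Now (10) gives $\ell=M\ell'+b_0$ for a fixed matrix $M$. Differentiation gives $M(p^\perp)=p^\perp$ for every interior $p$. Every such $p$ is then an eigenvector of $M^\top$, so $M$ is a nonzero scalar matrix.

Hence $\ell'=\alpha\ell+b$. Pairing with $p$ gives $h'=\alpha h+\langle b,\cdot\rangle$, and convexity gives $\alpha>0$. By (1), the rewards $(r_j'-b)/\alpha$ and the competing environments explain the data under $h$. Density and Theorem 1 give Task Coverage, so Theorem 2 finishes the proof. ∎

## B PROOFS OF THEOREM 4 AND REMARK 2

Let $\mathbf V_k$ have columns $V_k(r_j)$. If $c\perp\mathbf 1$ and $p\in\mathbb R^D$ is small, full support ensures that $B_k'=B_k+pc^\top$ comes from a transition law with the same discount. By (1), adding $X\in\mathbb R^{D\times N}$ to the reward matrix gives an explanation whenever
$$\operatorname{im}(B_k\mathbf V_k+X)\subseteq\operatorname{im}B_k'\qquad\text{for all }k.\tag{11}$$

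**Part 1.** Take $X=tzc^\top\mathbf V_k$ and $B_k'=B_k+tzc^\top$. Leave the other environments unchanged. Their shaping spaces contain $z$, so (11) holds.

For $K=2$, choose unit vectors $u=B_1\phi\in\mathcal U_1\cap\mathcal H$ and $z\in\mathcal U_2\cap\mathcal H$ at angle $\theta_2>0$. The vector $\phi$ is nonconstant, so some $c\perp\mathbf 1$ has $\langle c,\phi\rangle=1$. Then $u+tz\in\mathcal U_1'\cap\mathcal H$, and $\theta_2$ strictly decreases for small $t>0$.

**Part 2.** By A.3, the $N\le n$ columns of each $\mathbf V_k$ are independent modulo constants for almost every task tuple. Choose $c_k\perp\mathbf 1$ with $c_k^\top\mathbf V_k=\mathbf 1^\top$. For any $z$, the choices $X=tz\mathbf 1^\top$ and $B_k'=B_k+tzc_k^\top$ satisfy (11).

**Part 3.** By parts 1 and 2, we may assume the leave-one-out condition and $n<N<3n$.

Since $3n>2n+1=D-1$, there are $u_k=B_k\phi_k\in\mathcal H$, not all zero, with $\sum_ku_k=0$. The leave-one-out condition makes any two of them independent. Since $N<3n$, there are $c_k\perp\mathbf 1$, not all zero, for which the vectors $y_k=\mathbf V_k^\top c_k$ sum to zero. For almost every task tuple, $N>n$ ensures that some $y_k$ is nonzero.

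Fix pairwise independent $e_1,e_2,e_3\in\mathbb R^2$ with sum zero. Define linear maps by $Ue_k=u_k$ and $Ye_k=y_k$. Then $U$ is injective and $Y\ne0$. For $p,q\in\mathbb R^2$,
$$(B_k+Up\,c_k^\top)(\mathbf V_k+\phi_k(Yq)^\top)=B_k\mathbf V_k+U\Psi_k(p,q)Y^\top,$$
where
$$\Psi_k(p,q)=pe_k^\top+e_kq^\top+\langle c_k,\phi_k\rangle pq^\top.$$

The derivative of $\Psi_k$ at zero has rank three. Its image consists of the $2\times2$ matrices whose quadratic form vanishes on $e_k^\perp$. Restricting $\Psi_k$ to a complement of the derivative's kernel therefore parametrizes a smooth hypersurface through zero.

A binary quadratic form vanishing in three distinct directions is zero. So the three tangent hyperplanes meet exactly in the line of skew matrices, and the hypersurfaces meet transversally. Their intersection is a curve $\Omega_t=t\Omega+o(t)$, with $\Omega$ skew and invertible.

Then $X=U\Omega_tY^\top$ satisfies (11). For small $t\ne0$, it is nonzero and has columns in $\mathcal H$. ∎

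**Remark 2.** At a state $s$ with action-independent transitions, the Bellman equation gives $(B_kV_k(r))(s,a)=h^*(r(s,\cdot))$. For two such states $s,s'$, let $c_k$ be the difference of the corresponding rows of $B_k$. Then $c_k\perp\mathbf 1$ and
$$\langle c_k,V_k(r_j)\rangle=h^*(r_j(s,\cdot))-h^*(r_j(s',\cdot))=:y_j.$$
This number does not depend on $k$ and is generically nonzero. For arbitrary $z$, the choices $X=tzy^\top$ and $B_k'=B_k+tzc_k^\top$ satisfy (11).

With $S=3$, $A=5$ and generic transitions at the third state, the column argument of A.3, applied to that state, gives the leave-one-out condition for $K\ge3$. ∎

## C PROOF OF THEOREM 5

We use an elementary form of the bound of Wedin (1972).

**Lemma 4 (Observable Subspace Error).** *Suppose $\operatorname{im}X\subseteq\mathcal V$, $\dim\mathcal V=d$ and $\|\hat X-X\|\le\epsilon$. The projector onto the leading $d$ left singular vectors of $\hat X$ is within $\epsilon/\sigma_d(\hat X)$ of the projector $\Pi_{\mathcal V}$.*

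*Proof.* The leading singular factors satisfy $\hat U=\hat X\hat V\hat\Sigma^{-1}$. Hence $\|(I-\Pi_{\mathcal V})\hat U\|\le\epsilon/\sigma_d(\hat X)$. For subspaces of equal dimension, this norm equals the distance between the projectors. ∎

**Proof of (3).** If $\hat\sigma\le\eta$, then $\hat\xi_k\ge1$ and the bounds are trivial. Otherwise Weyl's inequality gives $\operatorname{rank}G\ge Kn$. By Proposition 1, $\operatorname{im}G\subseteq\mathcal X\cap\mathcal W^\perp$, and this space has dimension at most
$$(K-1)(D-1)-Km+(D-1)=Kn.$$
Its dimension is therefore exactly $Kn$. With $\Pi$ the projector onto $\mathcal W$, Lemma 4 gives $\|\hat\Pi-\Pi\|\le\eta/\hat\sigma$.

The $k$-th block row $Z_k$ of $\Pi$ has image in $\mathcal U_k^\perp$. A second application of Lemma 4 gives $\|\hat\Gamma_k-\Gamma_k\|\le\hat\xi_k$. Weyl's inequality for the products of projectors bounds the cosines.

**Proof of (4).** The leave-one-out condition gives $\kappa>0$. With coverage, Proposition 1 gives $\sigma>0$. Put $\tau^2=\kappa/(1+\kappa)$.

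We have $\mathcal W^\perp=\{(y+u_l)_l:y\in\mathcal H,\ u_l\in\mathcal U_l\}$. For $x\in\mathcal U_k^\perp$, it follows that
$$\|Z_k^\top x\|^2=\min_{y\in\mathcal H}\Big\{\|x-\Gamma_ky\|^2+\sum_{l\ne k}\|\Gamma_ly\|^2\Big\}\ge\min_{y\in\mathcal H}\big\{\|x-\Gamma_ky\|^2+\kappa\|\Gamma_ky\|^2\big\}=\tau^2\|x\|^2.$$
Thus $\sigma_m(Z_k)\ge\tau$. Since $\kappa\le K-1$, the hypothesis on $\xi$ implies $\eta\le\sigma\tau/4$. Consequently,
$$\hat\sigma\ge\tfrac34\sigma,\qquad\hat\tau_k\ge\tau-\eta/\hat\sigma\ge\tfrac23\tau,\qquad\hat\xi_k\le\frac{2\eta}{\sigma\tau}=\xi.$$

On $\mathcal H$, we now have $\sum_k\hat\Gamma_k\succeq(\kappa-K\xi)I\succeq\frac\kappa2I$. Let $r_j^\circ$ be the projection of $r_j$ onto $\mathcal H$. Least squares is an orthogonal projection, so
$$\tfrac\kappa2\|\hat r_j-r_j^\circ\|^2\le\sum_k\|\hat\Gamma_k(\hat L_{kj}-r_j)\|^2.$$
Since $\Gamma_k(L_{kj}-r_j)=0$, each norm on the right is at most $\|\hat L_{kj}-L_{kj}\|+\xi\|L_{kj}-r_j\|$. Minkowski's inequality gives (4).

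**Proof of (5).** Put $t=\sqrt{3\Lambda/(Mp_0)}\le1/2$. The multiplicative Chernoff bound and a union bound give $|\hat\pi/\pi-1|\le t$ in all $KND$ coordinates, with probability at least $1-\delta$. Each log-frequency then has error at most $2t$. ∎

## D LIMITATIONS AND FUTURE WORK

The analysis assumes finite spaces, optimal regularized experts, and tasks whose rewards stay the same across environments. Tasks must be generic in the full reward space, so restricted families such as state-only rewards need a separate coverage argument. The necessity results use full support, and known structural zeros may allow recovery under weaker conditions.

Theorem 1 makes the coverage constant $\sigma$ positive but gives no explicit lower bound for it. The bounds (3) remain valid when coverage is poor, although they may be wide. Theorem 3 is an identification result and gives no rate for estimating $h$.
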